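# A trade-off between the limit sequences of kernel based goodness of fit tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test $H_0:\{f=f_0\}$ from $n$ independent observations in $\mathbb R^d$, against bounded perturbations carried by a cube on which the bounded density $f_0$ stays away from zero. The statistic may be any sum of functions of the data in windows of diameter $O(h_n)$, where $h_n\to0$ and $\liminf nh_n^d>0$. This covers the integrated distances built on a compactly supported kernel, and no moment condition or limit law is assumed. Suppose that a one or two sided test has minimal and maximal limit sequences $\underline a_n$ and $\overline a_n$, in the sense of Gouriéroux and Tenreiro. We prove that $\underline a_n\overline a_n$ is at least of order $1/(nh_n^{d/2})$, provided that $\overline a_n$ is negligible with respect to an explicit threshold. When $\log(1/h_n)=O(nh_n^d)$ and randomization is allowed, we determine all the attainable pairs $(\underline a_n,\overline a_n)$. For one sided asymptotically normal tests, we also find the form of every nondegenerate local power function at the rate $n^{-1/2}h_n^{-d/4}$.

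## 1 Introduction

Let $X_1,\dots,X_n$ have a common density $f$ on $\mathbb R^d$, and let

$$f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big)$$

be its kernel estimator. To test $H_0:\{f=f_0\}$, Bickel and Rosenblatt [2] proposed the maximal deviation of $f_n$ and the quadratic statistics

$$I_n^1=\int\{f_n-E_0f_n\}^2\pi,\qquad I_n^2=\int\{f_n-f_0\}^2\pi,$$

where $\pi$ is a weight function.

Gouriéroux and Tenreiro [7] study four tests $C_n^{j,k}$, obtained by centring these statistics in different ways, against alternatives $f_0+a_n\gamma+o(a_n)$. They summarize each test by two sequences. Below the minimal limit sequence $\underline a_n$ no direction $\gamma$ is detected, and above the maximal limit sequence $\overline a_n$ every direction is detected. For a kernel of order $m$, the following pairs occur in their results.

| Example | $\underline a_n$ | $\overline a_n$ |
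|---|---|---|
| $C_n^{1,2}$ | $n^{-1/2}h_n^{-d/4}$ | $n^{-1/2}h_n^{-d/4}$ |
| $C_n^{1,1}$, small bandwidths | $h_n^{d/2}$ | $1/(nh_n^d)$ |
| $C_n^{2,2}$, intermediate bandwidths | $1/(nh_n^{d/2+m})$ | $h_n^m$ |
| $C_n^{2,2}$, $nh_n^{d+2m}\to\infty$ | $n^{-1/2}$ | $h_n^m$ |

The product $\underline a_n\overline a_n$ equals $1/(nh_n^{d/2})$ in the first three rows, and it is larger in the last one. Whatever is gained on one sequence is lost on the other. This is not noted in [7], and it raises a question. Could another distance, kernel or bias correction do better with the same bandwidth?

Information bounds do not answer this question. The directions are fixed, and for $d=1$ the Kolmogorov test has $\underline a_n=\overline a_n=n^{-1/2}$. The minimax bounds of Ingster [9] use directions which oscillate with $n$, and the results of Janssen [11] concern power at the parametric rate. Any obstruction has to come from the form of the statistic.

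We show that the only relevant feature is that the statistic is a sum over windows of diameter $O(h_n)$. Put

$$r_n=\frac1{\sqrt n\,h_n^{d/4}},\qquad s_n=\big\{nh_n^d\log(1/h_n)+\log^2(1/h_n)\big\}^{-1/2}.\tag{1}$$

We take independent observations, and perturbations carried by a cube where $f_0$ is bounded below. The limit sequences of any one or two sided test based on such a sum then satisfy, for some $c>0$,

$$\overline a_n\ge c\,\min\{r_n^2/\underline a_n,\ s_n\}.$$

When $\log(1/h_n)=O(nh_n^d)$, every pair allowed by this inequality and by two obvious constraints is attained by a randomized test. In that range $s_n$ is the rate of the maximal deviation test, so the two tests of [2] together determine the attainable region.

The closest earlier work concerns narrower classes of statistics. Ghosh and Huang [6] optimize the kernel of the quadratic test, and Ermakov [4] describes the alternatives against which given quadratic tests are consistent. For sums of functions of disjoint cell counts, Holst [8] and Ivchenko and Medvedev [10] compute local powers through central limit theorems. Sethuraman and Rao [12] obtain the barrier $n^{-1/4}$ for regular symmetric sums of functions of spacings; this is $r_n$ for $h_n^d=1/n$. Algeri and Khmaladze [1] show that no single statistic of the cell count type is adequate against all contiguous alternatives. Here the windows may overlap, the summands may depend arbitrarily on the location and on $n$, and neither moments nor a limit law are required. To our knowledge the trade-off is new even for disjoint cells.

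In Section 2 we show that alternatives of order $o(s_n)$ act on all these statistics as a deterministic translation. Section 3 contains the trade-off and the description of the attainable pairs. Section 4 deals with local unbiasedness. The proofs are in the appendices.

## 2 Asymptotic properties of window statistics

### 2.1 Assumptions

The observations are independent unless otherwise stated.

**Assumptions on the density (F)**

The density $f_0$ is bounded on $\mathbb R^d$, and bounded away from zero on a cube $Q$. We take $Q=[0,1)^d$.

**Assumptions on the bandwidth (B)**

We have $h_n\to0$ and $\liminf nh_n^d>0$.

It follows that $n^{-1/2}=o(r_n)$, $r_n=o(s_n)$ and $s_n\to0$.

### 2.2 Local alternatives and window statistics

Let $\Gamma$ be the space of bounded measurable functions which vanish outside $Q$ and have integral zero, modulo null sets. A *local alternative* with rate $a_n\to0$, $a_n>0$, and direction $\gamma\in\Gamma\setminus\{0\}$ is a sequence of densities

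$$g_n=f_0+a_nu_n,\qquad u_n\in\Gamma,\qquad\|u_n-\gamma\|_\infty\to0.\tag{2}$$

These are the alternatives of [7], restricted to independent data and to perturbations carried by $Q$.

**Definition 2.1** *Let $\eta_n=\sum_{i\le n}\delta_{X_i}$. The sequence $(T_n)$ is a window statistic if, for some constant $D$,*

$$T_n=\sum_j\psi_{nj}\big(\eta_n|_{W_{nj}}\big),$$

*where the windows $W_{nj}$ are Borel sets of diameter at most $Dh_n$, the $\psi_{nj}$ are real measurable functions, and the series converges absolutely for every sample.*

Suppose that $K$ has compact support. Every absolutely convergent integral $\int\Psi_n(x,f_n(x))dx$ is then a window statistic, as one sees by cutting $\mathbb R^d$ into cubes of side $h_n$. So is every sum $\sum_iw_n(X_i)$, and the class is a vector space. It therefore contains the four statistics of [7], the $L_p$ and Hellinger statistics, and their histogram versions. A maximal deviation test on a bounded set is covered by counting the cubes in which the critical value is exceeded.

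### 2.3 Expansion under local alternatives

Let $u_n=(u_{n1},\dots,u_{nk})$ be uniformly bounded elements of $\Gamma$, with $k$ fixed. For small $\theta\in\mathbb R^k$, let $T_n^\theta$ denote the statistic computed on a sample from $f_0+\theta\cdot u_n$. In Appendix A we couple this sample with a null sample. The coupling does not depend on the statistic.

**Theorem 2.2** *Assume* (F) *and* (B). *Let $(T_n)$ be a window statistic, $\delta_n=o(s_n)$ and $\varepsilon>0$. For large $n$ there are numbers $\sigma_n\ge0$ and polynomials $m_n$ on $\mathbb R^k$ with the following properties.*

(i) *If $\sigma_n>0$, then $\sup_xP(x\le T_n^0\le x+\sigma_n)\le\varepsilon$.*

(ii) *For every $\zeta>0$,*

$$\sup_{|\theta|\le\delta_n}P\big(|T_n^\theta-T_n^0-\sigma_nm_n(\theta)|>\zeta\sigma_n\big)\to0.$$

(iii) *There are vectors $\ell_n$ and a bounded sequence of quadratic forms $q_n$ such that, uniformly for $|\theta|\le\delta_n$,*

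$$m_n(\theta)=\ell_n\cdot\theta+q_n(\theta)/r_n^2+o(|\theta|^2/r_n^2).\tag{3}$$

The range $o(s_n)$ extends well beyond the contiguous alternatives. If $T_n^0$ is tight, (i) with $\varepsilon=1/2$ shows that $\sigma_n$ is bounded. Taking $\mu_n=\sigma_nm_n$ gives the next result.

**Corollary 2.3** *Under the same assumptions, suppose that $T_n$ converges in law to $G$ under $H_0$. There are polynomials $\mu_n$, with an expansion of the form* (3), *such that $T_n^{\theta_n}-\mu_n(\theta_n)$ converges in law to $G$ whenever $|\theta_n|\le\delta_n$.*

## 3 Local power analysis

### 3.1 Minimal and maximal limit sequences

Fix $\alpha\in(0,1)$. A *window test* rejects with probability $\varphi_n(T_n)$, where $(T_n)$ is a window statistic and the functions $\varphi_n:\mathbb R\to[0,1]$ have uniformly bounded total variation. Its rejection probability under $H_0$ is required to tend to $\alpha$. One sided and two sided critical regions are particular cases.

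We use the notions of [7], for the alternatives (2).

**Definition 3.1** *A positive sequence $b_n\to0$ is minimal if the power tends to $\alpha$ under every local alternative with $a_n=o(b_n)$. It is a minimal limit sequence if, in addition, every minimal sequence is $O(b_n)$.*

*A positive sequence $c_n\to0$ is maximal if the power tends to $1$ under every local alternative with $c_n=o(a_n)$. It is a maximal limit sequence if, in addition, $c_n=O(c_n')$ for every maximal sequence $(c_n')$.*

### 3.2 The trade-off

The following result does not require that limit sequences exist.

**Theorem 3.2** *Assume* (F) *and* (B), *and let $(c_n)$ be a maximal sequence of a window test.*

(i) *We have $r_n=O(c_n)$.*

(ii) *If $c_n=o(s_n)$, then $(r_n^2/c_n)$ is a minimal sequence.*

*Assertion* (i) *also holds for any test of asymptotic level $\alpha$ whose decision is a function of a fixed number of indicators $1\{T_n^i>x_n^i\}$, where the $(T_n^i)$ are window statistics.*

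Thus no choice of distance or bias correction improves on the maximal sequence $r_n$ of $C_n^{1,2}$, and neither does a combination of finitely many one or two sided window tests. Enlarging the class of alternatives makes maximality harder to achieve, so (i) remains true for the mixing alternatives of [7].

In (ii), some restriction on the support of the perturbations is needed. If $f_0$ vanishes on an open set, a single observation there refutes $H_0$.

### 3.3 Attainable limit sequences

**Theorem 3.3** *Assume* (F), (B) *and $\log(1/h_n)=O(nh_n^d)$. Let $(b_n)$ and $(c_n)$ be positive sequences tending to zero. There is a window test, possibly randomized, with minimal limit sequence $(b_n)$ and maximal limit sequence $(c_n)$ if and only if*

$$n^{-1/2}=O(b_n),\qquad b_n=O(c_n),\qquad\min\{r_n^2/b_n,\ s_n\}=O(c_n).\tag{4}$$

In particular the pair $(n^{-1/2},s_n)$ is attainable. Its product is of order $r_n^2/\sqrt{\log(1/h_n)}$, so the condition $c_n=o(s_n)$ in Theorem 3.2 (ii) cannot be relaxed to $c_n=O(s_n)$.

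For power sequences the logarithm disappears. If $h_n=n^{-a}$ with $0<a<1/d$, the limit sequences $n^{-\underline b}$ and $n^{-\overline b}$ are attainable exactly when

$$0<\overline b\le\underline b\le\frac12,\qquad\underline b+\overline b\le1-\frac{ad}2.$$

The boundary pairs $(b_n,r_n^2/b_n)$ with $n^{-1/2}=o(b_n)$ and $b_n=O(r_n)$ are also attained without randomization, and for mixing data, under the assumptions of [7] (see Appendix B.4).

## 4 Local unbiasedness properties

In [7], the tests which detect some direction faster than $r_n$ have power tending to zero along other alternatives. At the rate $r_n$, the nondegenerate local power functions found there involve one linear and one quadratic integral of $\gamma$. Both features are general. Let $\Phi$ be the standard normal cdf and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 4.1** *Assume* (F) *and* (B). *Let $(T_n)$ be a window statistic which is asymptotically standard normal under $H_0$, with critical region $\{T_n>z_\alpha\}$.*

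(i) *Either $(r_n)$ is a minimal sequence, or there is a local alternative of rate $o(r_n)$ under which the lower limit of the power is zero.*

(ii) *Suppose that, for every $\gamma\in\Gamma$, the power under $f_0+r_n\gamma$ tends to a limit $\beta(\gamma)\in(0,1)$. Then there are $v,w\in L_1(Q)$ such that*

$$\beta(\gamma)=\Phi\Big(\int v\gamma+\int w\gamma^2-z_\alpha\Big),\qquad\gamma\in\Gamma.$$

*Moreover, $\beta\ge\alpha$ on $\Gamma$ if and only if $v$ is constant and $w\ge0$ almost everywhere.*

By (i), a locally unbiased test of this kind has only trivial power below the rate $r_n$. By (ii), if it has a nondegenerate local power function at that rate, this function has the form found by Bickel and Rosenblatt, with some weight $w$.

## APPENDICES

## A Proof of Theorem 2.2

We take $n$ large and often omit it from the notation. The positive constants $c,C$ do not depend on $n$, on $\theta$, or on the number $R$ introduced below.

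### A.1 The coupling

Cut $\mathbb R^d$ into half-open cubic cells of side $1/\lfloor1/(Dh_n)\rfloor$, so that $Q$ is the union of $M\asymp h_n^{-d}$ cells $Q_1,\dots,Q_M$. Put $\lambda=n/M$. We first write the alternative as a mixture of small components whose weights do not depend on $\theta$.

There is $\kappa>0$ such that, for all large $M$, some 4-regular graph on $\{1,\dots,M\}$ has at least $\kappa\min(|S|,M-|S|)$ edges leaving each set $S$ of vertices (Bollobás [3]). Fix such a graph.

Let $u\in\Gamma$, and let $\bar u_j$ be its average on $Q_j$. Since $\sum_j\bar u_j=0$,

$$\Big|\sum_{j\in S}\bar u_j\Big|\le\|u\|_\infty\min(|S|,M-|S|).$$

The max-flow min-cut theorem therefore gives numbers $J_{jl}=-J_{lj}$ on the edges, with $\sum_{l\sim j}J_{jl}=\bar u_j$ and $|J_{jl}|\le\|u\|_\infty/\kappa$. For an edge $e=\{j,l\}$, set

$$f_e=\tfrac14f_01_{Q_j\cup Q_l},\qquad u_e=\big\{\tfrac14(u-\bar u_j)+J_{jl}\big\}1_{Q_j}+\big\{\tfrac14(u-\bar u_l)+J_{lj}\big\}1_{Q_l}.$$

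Then $\sum_ef_e=f_01_Q$, $\sum_eu_e=u$, $\int u_e=0$ and $|u_e|\le C\|u\|_\infty f_e$. We apply this to each coordinate of $u_n$, and obtain bounded vector functions $v_e=u_e/f_e$ on $Q_j\cup Q_l$.

Call the edges *active sites*. Each cell outside $Q$ is an *inactive site* $e$, for which $f_e$ is the restriction of $f_0$ to the cell and $v_e=0$. All the weights $p_e=\int f_e$ are at most $C/M$, and sites of weight zero are discarded.

Draw multinomial counts $(n_e)$ with parameters $n$ and $(p_e)$. Given the counts, construct the following independently at each active site:

- a vector $Y_e$ of $n_e$ independent points with density $f_e/p_e$;
- a vector $Y_e^\theta$ of $n_e$ independent points with density $(1+\theta\cdot v_e)f_e/p_e$, maximally coupled with $Y_e$;
- a copy $Y_e'$ of $Y_e$, independent of the previous two.

At an inactive site, draw $Y_e$ in the same way and put $Y_e^\theta=Y_e'=Y_e$. As unordered sets, $Y$ and $Y^\theta$ are samples of size $n$ from $f_0$ and from $f_0+\theta\cdot u_n$.

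Two sites are *neighbours* if a cell of the first equals or touches a cell of the second. Each site has at most $C$ neighbours, and sites met by the same window are neighbours.

### A.2 Two inequalities

**i) Disagreement at a site.** The conditional likelihood ratio at site $e$ is

$$\Lambda_e(y)=\prod_{x\in y}\{1+\theta\cdot v_e(x)\}.$$

Each of $\log\Lambda_e(Y_e)$ and $\log\Lambda_e(Y_e^\theta)$ is distributed as a sum of $n$ independent terms bounded by $C|\theta|$, with total mean and variance $O(\lambda|\theta|^2)$. By Bernstein's inequality, outside an event of probability $CM^{-2}$ both are bounded in modulus by

$$C|\theta|\big(\sqrt{\lambda\log M}+\log M\big)+C\lambda|\theta|^2\le\rho_n,\qquad\rho_n=C\delta_n/s_n\to0.$$

Under the maximal coupling, the event $\{Y_e\ne Y_e^\theta\}$ has conditional probability $(1-\Lambda_e(Y_e))_+$ given $(Y,Y')$, and $(1-1/\Lambda_e(Y_e^\theta))_+$ given $(Y^\theta,Y')$. Hence, if $\xi\in[0,1]$ is a function of $(Y,Y')$ or a function of $(Y^\theta,Y')$,

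$$E[\xi;\,Y_e\ne Y_e^\theta]\le\rho_nE\xi+CM^{-2}.\tag{5}$$

**ii) Variance of a sum.** Consider at most $CM$ bounded variables $\xi_i$, where $\xi_i$ is a function of the triples $(Y_e,Y_e',Y_e^\theta)$, $e\in B_i$. Suppose that $|B_i|\le C$ and that each site belongs to at most $C$ of the sets $B_i$. Then

$$\operatorname{Var}\sum_i\xi_i\le C\sum_iE\xi_i^2.\tag{6}$$

Indeed, the pairs with $B_i\cap B_j\ne\emptyset$ contribute at most the right side, by the Cauchy–Schwarz inequality. If $B_i\cap B_j=\emptyset$, let $N_i,N_j$ be the total counts in these sets. Conditional independence gives

$$\operatorname{Cov}(\xi_i,\xi_j)=\operatorname{Cov}\big(E[\xi_i|N_i],E[\xi_j|N_j]\big).$$

Now $(N_i,N_j)$ is a sum of $n$ independent pairs of indicators of disjoint events, each of probability at most $C/M$. The maximal correlation between the two coordinate sequences of i.i.d. pairs equals that of a single pair (Witsenhausen [14]), which is here at most $C/M$. So the covariance is at most $CM^{-1}\|\xi_i\|_2\|\xi_j\|_2$, and summation gives (6).

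### A.3 Choice of the scale

Write $T(y)$ for the statistic at a configuration $y$. For an active site $e$, let $\Delta_e$ be the change in $T(Y)$ when $Y_e$ is replaced by $Y_e'$. Fix $R\ge1$, and define

$$\omega(x)=\min(x^2/\sigma^2,1)\ \text{ if }\sigma>0,\qquad\omega(x)=1\{x\ne0\}\ \text{ if }\sigma=0.$$

If $\sum_eP(\Delta_e\ne0)\le R$, take $\sigma=0$. Otherwise, by continuity, choose $\sigma>0$ so that $\sum_eE\omega(\Delta_e)=R$. In both cases

$$\sum_eE\omega(\Delta_e)\le R.\tag{7}$$

Suppose that $\sigma>0$. We use Esseen's form [5] of the Kolmogorov–Rogozin inequality: for independent variables $Z_j$ with independent copies $Z_j'$,

$$\sup_xP\Big(x\le\sum_jZ_j\le x+\sigma\Big)\le C\Big\{\sum_jE\omega(Z_j-Z_j')\Big\}^{-1/2}.$$

Divide the active sites into at most $C$ classes, none of which contains two distinct neighbours. One class $\mathcal E$ satisfies $\sum_{e\in\mathcal E}E\omega(\Delta_e)\ge cR$. Let $\mathcal F$ be generated by all the counts and by the $Y_e$, $e\notin\mathcal E$.

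No window meets two sites of $\mathcal E$. Given $\mathcal F$, the variable $T(Y)$ is thus a constant plus a sum of independent functions of the $Y_e$, $e\in\mathcal E$, whose symmetrizations are the $\Delta_e$. Put

$$U=\sum_{e\in\mathcal E}E[\omega(\Delta_e)|\mathcal F].$$

Each term lies in $[0,1]$ and depends only on the neighbours of $e$. By (6), $\operatorname{Var}U\le C\,EU$, so that $P(U\le EU/2)\le C/R$. Esseen's inequality, applied conditionally, gives

$$\sup_xP(x\le T(Y)\le x+\sigma)\le CR^{-1/2}.$$

We fix $R$ so that the right side is at most $\varepsilon$. This proves (i).

### A.4 The translation

The original summands $\psi_{nj}$ may be very large and cancel one another. We replace them by terms controlled by (7), using Möbius inversion as in the Hammersley–Clifford theorem, with the random base point $Y'$.

For a set $A$ of active sites and $y\in\{Y,Y^\theta\}$, let

$$F_A(y)=\sum_{B\subset A}(-1)^{|A\setminus B|}\,T(y_B,Y'_{B^c}),$$

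where $(y_B,Y'_{B^c})$ agrees with $y$ on $B$ and with $Y'$ elsewhere. All these configurations have $n$ points, and

$$T(y)=T(Y')+\sum_{A\ne\emptyset}F_A(y).$$

If $A$ contains two sites which are not neighbours, each window misses one of them, and $F_A=0$. From now on $A$ ranges over the other nonempty sets. There are at most $CM$ of them, each has at most $C$ elements, and $F_A(y)$ depends only on $y_A$ and on $Y'$ at the neighbours of $A$.

For $e\in A$, the variable $F_A(Y)$ is a signed sum of $2^{|A|-1}$ variables distributed as $\Delta_e$. Since $\omega(x_1+\dots+x_j)\le j\sum_i\omega(x_i)$, (7) gives

$$\sum_AE\omega(F_A(Y))\le CR.\tag{8}$$

Let $G_A=\{Y_A\ne Y_A^\theta\}$. Outside $G_A$ we have $F_A(Y^\theta)=F_A(Y)$, so by (5),

$$E\omega(F_A(Y^\theta))\le E\omega(F_A(Y))+C\rho_nE\omega(F_A(Y^\theta))+CM^{-2}.$$

Thus (8) also holds for $Y^\theta$. A second use of (5) yields

$$\sum_AE\big[\omega(F_A(Y))+\omega(F_A(Y^\theta));\,G_A\big]\le C\rho_nR+C/M\to0.\tag{9}$$

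Let $\tau(x)=(x/\sigma)1\{|x|\le\sigma\}$, with $\tau=0$ if $\sigma=0$. Both $\tau(x)^2$ and $1\{|x|>\sigma\}$ are at most $\omega(x)$. By (9), with probability tending to one,

$$T(Y^\theta)-T(Y)=\sigma\sum_A\big\{\tau(F_A(Y^\theta))-\tau(F_A(Y))\big\}.$$

By (6) and (9), the variance of the last sum tends to zero. These bounds are uniform for $|\theta|\le\delta_n$. Defining $m_n(\theta)$ as the mean of that sum proves (ii).

### A.5 Expansion of the mean

A change of measure gives

$$m_n(\theta)=\sum_AE\Big[\tau(F_A(Y))\Big\{\prod_{e\in A}\Lambda_e(Y_e)-1\Big\}\Big],$$

which is a polynomial in $\theta$. The part of degree $j$ of the product is the $j$th elementary symmetric function of the $n_A=\sum_{e\in A}n_e$ variables $\theta\cdot v_e(x)$, $x\in Y_e$, $e\in A$. Given the counts, these variables are independent and centred. The second moment of that part is therefore at most

$$(C|\theta|)^{2j}\,E\binom{n_A}j\le\frac{(C\lambda|\theta|^2)^j}{j!}.$$

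By (8) and the Cauchy–Schwarz inequality, the part of degree $j$ of $m_n$ is bounded by

$$C\sqrt{MR}\,\big(C\sqrt\lambda\,|\theta|\big)^j/\sqrt{j!}.$$

Since $\sqrt M\lambda\asymp r_n^{-2}$ and $\sqrt\lambda\,\delta_n\to0$, this proves (iii). ∎

## B Limit sequences

An alternative specified along a subsequence can be completed to a full one, with the same direction and a rate of the required order. The properties defining minimal and maximal sequences therefore hold along subsequences too.

### B.1 Proof of Theorem 3.2

Let $V$ bound the total variations of the $\varphi_n$. In the setting of Theorem 2.2, we have uniformly over the $\theta$ with $|\theta|\le\delta_n$ and $|m_n(\theta)|\le1$,

$$|E\varphi_n(T_n^\theta)-\alpha|\le4V\varepsilon+o(1).\tag{10}$$

Indeed, $|T_n^\theta-T_n^0|\le2\sigma_n$ with probability tending to one, which settles the case $\sigma_n=0$. If $\sigma_n>0$, let $\nu_n$ be the Stieltjes measure of the variation function of $\varphi_n$. The mean oscillation of $\varphi_n$ on $[T_n^0-2\sigma_n,T_n^0+2\sigma_n]$ is at most

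$$\int P(|T_n^0-x|\le2\sigma_n)\,\nu_n(dx)\le4V\varepsilon.$$

Now work along a subsequence on which $c_n=o(a_n)$ and $a_n=o(s_n)$. Let $u_n\to\gamma\ne0$ as in (2), and choose $\gamma'\in\Gamma$ linearly independent of $\gamma$. Apply Theorem 2.2 to the pair $(u_n,\gamma')$, with $\delta_n=a_n$ and any $\varepsilon$ such that $4V\varepsilon<1-\alpha$.

The power tends to one uniformly on the circle $|\theta|=a_n$. Otherwise it would stay away from one along points $\theta_n$ of the circle for which $\theta_n/a_n$ converges. These points would form a local alternative, contradicting the maximality of $(c_n)$.

By (10), $|m_n|>1$ on this circle for large $n$. The circle is connected, so $m_n$ has a constant sign on it. By (3),

$$|m_n(\theta)-\ell_n\cdot\theta|\le C|\theta|^2/r_n^2.$$

If $\ell_n\ne0$, comparing the signs at the two points $\pm a_n\ell_n/|\ell_n|$ gives $|\ell_n|\le Ca_n/r_n^2$. Hence

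$$|m_n(\theta)|\le2Ca_n|\theta|/r_n^2\quad\text{for }|\theta|\le a_n,\qquad\text{and}\qquad r_n^2<2Ca_n^2.\tag{11}$$

**i)** If $c_n/r_n\to0$ along a subsequence, the choice $a_n=\sqrt{c_nr_n}$ contradicts the second part of (11).

**ii)** Suppose that $c_n=o(s_n)$, along a subsequence or along all the integers. Consider a local alternative $f_0+a_n'u_n$ with $a_n'=o(r_n^2/c_n)$. Let $a_n$ be the geometric mean of $c_n$ and $\min(s_n,r_n^2/a_n')$. Then

$$c_n=o(a_n),\qquad a_n=o(s_n),\qquad a_na_n'=o(r_n^2),$$

and $a_n'=o(a_n)$ by (i). From (11) we get $m_n(a_n',0)\to0$. By (10), the power is within $4V\varepsilon+o(1)$ of $\alpha$, and $\varepsilon$ is arbitrarily small.

**iii)** Consider finally a test based on $k$ indicators, and suppose that $c_n/r_n\to0$ along a subsequence. Put $a_n=\sqrt{c_nr_n}$. Apply Theorem 2.2 to each statistic, with the same $k+1$ linearly independent directions and the same coupling. Choose $\theta_n$ of norm $a_n$ orthogonal to the $k$ vectors $\ell_n^i$.

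Then $m_n^i(\theta_n)\to0$ for each $i$. Each indicator therefore differs between the two samples with probability at most $4\varepsilon+o(1)$, and the power is at most $\alpha+4k\varepsilon+o(1)$. As above, it must tend to one uniformly on the sphere $|\theta|=a_n$. This is a contradiction for small $\varepsilon$. ∎

### B.2 Necessity in Theorem 3.3

The sequence $n^{-1/2}$ is minimal for every test, because the $\chi^2$ divergence of $g_n$ from $f_0$ is $O(a_n^2)$. This gives the first condition in (4).

If $c_n/b_n\to0$ along a subsequence, the power at the rate $\sqrt{b_nc_n}$ would tend both to $\alpha$ and to $1$. This gives the second.

If the third fails, then $c_n=o(s_n)$ and $b_n=o(r_n^2/c_n)$ along a subsequence. By B.1 ii), the sequence equal to $r_n^2/c_n$ there and to $b_n$ elsewhere is minimal. It is not $O(b_n)$, a contradiction.

### B.3 Sufficiency in Theorem 3.3

Limit sequences are defined up to bounded factors. We may therefore assume that $n^{-1/2}\le b_n\le c_n$, and that each $n$ falls into one of two cases:

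$$\text{(I)}\quad r_n^2\le b_nc_n;\qquad\qquad\text{(II)}\quad b_nc_n<r_n^2\ \text{ and }\ s_n\le c_n.$$

We treat the two sets of indices separately. Let $\gamma_0\in\Gamma$ equal $1$ on one half of $Q$ and $-1$ on the other, the halves being separated by the hyperplane $x_1=1/2$. Put

$$L_n=\frac1n\sum_i\gamma_0(X_i)-\int\gamma_0f_0.$$

In each case we define a window statistic $T_n$, and reject with probability $\Phi(T_n-x_n)$, where $x_n$ gives the exact level $\alpha$. We check that $(x_n)$ is bounded and that:

(a) the power tends to $\alpha$ if $a_n=o(b_n)$;

(b) the power tends to $1$ if $c_n=o(a_n)$;

(c) for some $A>0$, the lower limit of the power under $f_0+Ab_n\gamma_0$ exceeds $\alpha$;

(d) for some $t>0$, the upper limit of the power under $f_0-tc_n\gamma_0$ is less than $1$.

By (a) and (b), the two sequences are minimal and maximal. By (c) and (d), used along subsequences, they are limit sequences.

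For (a), we couple each null observation $X_i$ maximally with an observation $\tilde X_i$ from $g_n$, independently over $i$. On $\{X_i\ne\tilde X_i\}$, both have subdensities bounded by $Ca_n1_Q$. The change in $L_n$ has mean $O(a_n)$ and variance $O(a_n/n)$, so the change in $L_n/b_n$ is $o_p(1)$. It will suffice to prove the same for the rest of $T_n$.

**Case (I).** Let $K$ be bounded, with compact support and integral one, and write $K_h=h_n^{-d}K(\cdot/h_n)$. With $k_x=K_h(\cdot-x)-K_h*f_0$, define

$$U_n=\frac1{n(n-1)}\sum_{i\ne j}\int k_{X_i}k_{X_j},\qquad T_n=\frac{L_n}{b_n}+\frac{U_n}{b_nc_n}.$$

Up to a constant and linear terms, $U_n$ is the U-statistic with kernel

$$H(x,y)=\int K_h(z-x)K_h(z-y)dz.$$

This kernel is $O(h_n^{-d})$, and vanishes for $|x-y|>Ch_n$. So $T_n$ is a window statistic.

Under (2), the mean of $U_n$ is $a_n^2\|K_h*u_n\|_2^2$. In its Hoeffding decomposition, the linear part has standard deviation $O(a_n/\sqrt n)=o(a_n^2+r_n^2)$. The degenerate part has variance at most $C/(n^2h_n^d)=Cr_n^4$. Therefore

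$$T_n=\frac{a_n}{b_n}\Big\{\int\gamma_0\gamma+o(1)\Big\}+\frac{a_n^2}{b_nc_n}\Big\{\int\gamma^2+o_p(1)\Big\}+Z_n,\tag{12}$$

where $\limsup EZ_n^2$ is bounded by a constant which does not depend on the alternative. Taking $a_n=0$ shows that $(x_n)$ is bounded. Formula (12) also gives (b), (c) for large $A$, and (d) with $t=1/2$.

In (a), the mean and the linear part of $U_n$ are $o_p(b_nc_n)$. Moreover,

$$E\{H(\tilde X_1,\tilde X_2)-H(X_1,X_2)\}^2\le Ca_nh_n^{-d}.$$

The change in the degenerate part thus has variance $O(a_nr_n^4)$, which proves (a).

**Case (II).** Use the cells of A.1 with $D=1$. Let $N_j$ be the count in $Q_j$, and $p_j\asymp1/M$ the null probability of $Q_j$. Here $\log M=O(\lambda)$ and $1/s_n\asymp\sqrt{\lambda\log M}$. Since $c_n<r_n^2\sqrt n\le C\lambda^{-1/2}$, the number $y_n=c_n/s_n$ satisfies

$$1\le y_n\le C\sqrt{\log M}.$$

Put $\pi_n=\alpha e^{-y_n}/(2M)$, which lies between $M^{-2}$ and $M^{-1}$ for large $n$. Let $k_j$ be the least integer such that $P_0(N_j\ge k_j)\le\pi_n$, and define

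$$S_n=\sum_{j=1}^M1\{N_j\ge k_j\},\qquad T_n=L_n/b_n+nS_n.$$

Under $H_0$, $L_n/b_n$ is tight and $P_0(S_n\ge1)\le\alpha/2$. It follows that $(x_n)$ is bounded. Property (c) holds because $T_n\ge L_n/b_n$.

Slud's inequality [13] states that a binomial variable $N$ with parameters $n$ and $p\le1/4$ satisfies

$$P(N\ge k)\ge1-\Phi\big((k-np)/\sqrt{np(1-p)}\big)$$

for integers $k\in[np,n]$. Together with Bernstein's inequality, it gives

$$c/s_n\le k_j-np_j\le C/s_n.$$

In particular $k_j\le C\lambda$, so that

$$\frac{P_0(N_j=k_j)}{P_0(N_j=k_j-1)}=\frac{(n-k_j+1)p_j}{k_j(1-p_j)}\ge c.$$

Let $\Pi_j(z)$ be the probability that a binomial variable with parameters $n$ and $p_j(1+z)$ is at least $k_j$. By the last bound and the minimality of $k_j$, we have $c\pi_n\le\Pi_j(0)\le\pi_n$.

For $z\to0$, the log likelihood ratio of this binomial law with respect to the null one, at the point $x$, is

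$$(x-np_j)\,z\,(1+o(1))+O(\lambda z^2).\tag{13}$$

If $|z|\le Cc_n$, then $\lambda|z|=o(1/s_n)$, and values above $np_j+C/s_n$ have probability at most $M^{-2}$ under both laws. Hence

$$e^{-C|z|/s_n}\,\Pi_j(0)-M^{-2}\le\Pi_j(z)\le e^{C|z|/s_n}\,\Pi_j(0)+M^{-2}.\tag{14}$$

Under $f_0-tc_n\gamma_0$ with $t$ small, (14) gives $P(S_n\ge1)\le\alpha/2+o(1)$. On the complement, $T_n=L_n/b_n$ is bounded above in probability. This proves (d).

For (a), note that $b_n<r_n^2/s_n=o(s_n)$. The two counts in $Q_j$ both lie between

$$\#\{i:X_i\in Q_j\text{ and }\tilde X_i\in Q_j\}\quad\text{and}\quad\#\{i:X_i\in Q_j\text{ or }\tilde X_i\in Q_j\}.$$

These are binomial variables with $z=O(a_n)=o(s_n)$. By (14), the $j$th indicator changes with probability $o(1/M)$, uniformly in $j$. So $S_n$ is unchanged with probability tending to one.

For (b), the cell averages of $u_n$ converge to $\gamma$ in $L_2$, and $\gamma$ has a nonzero positive part. A fixed positive proportion of the cells therefore have $z\ge ca_n$. Put

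$$z_n=\min\{ca_n,\ s_n(\log M)^{3/4}\}.$$

Then $y_n=o(z_n/s_n)$ and $\lambda z_n^2=o(z_n/s_n)$. Since $\Pi_j$ is increasing, (13) gives

$$ES_n\ge cM\pi_n\exp(cz_n/s_n)\to\infty.$$

The indicators are negatively correlated, because $P(N_j\ge k_j|N_l)$ is nonincreasing in $N_l$ for $l\ne j$. Hence $\operatorname{Var}S_n\le ES_n$. With probability tending to one, $S_n\ge1$ and so $T_n\ge n-2\sqrt n$. This proves (b). ∎

### B.4 Mixing observations

Suppose that the assumptions of [7] hold. They include geometric $\beta$-mixing, bounded conditional densities, $nh_n^d\to\infty$, and $h_n=O(n^{-c})$ for some $c>0$. Theorems 2.2 and 3.1 of that paper, with $\pi=1$, state that the statistic of $C_n^{1,2}$ satisfies

$$T_n^{1,2}=\mathcal H_n+\frac{a_n^2}{r_n^2}\Big\{\int\gamma^2+o_p(1)\Big\}+o_p(1),$$

where $\mathcal H_n$ has the same centred normal limit under $H_0$ and under local alternatives. Summability of the mixing coefficients gives $L_n-EL_n=O_p(n^{-1/2})$.

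Let $n^{-1/2}=o(b_n)$, $b_n=O(r_n)$ and $c_n=r_n^2/b_n$. Then $T_n^{1,2}+L_n/b_n$ satisfies (12) with $Z_n=\mathcal H_n+o_p(1)$. Compared with the critical value of $C_n^{1,2}$, it gives a nonrandomized test of asymptotic level $\alpha$ with properties (a)–(d).

## C Proof of Theorem 4.1

We use Corollary 2.3 with $\delta_n=\sqrt{r_ns_n}$. Uniformly for $|\theta|\le\delta_n$, the power is $\Phi(\mu_n(\theta)-z_\alpha)+o(1)$. In this appendix $\ell_n$ and $q_n$ refer to the expansion (3) of $\mu_n$.

### C.1 Proof of (i)

If $(r_n)$ is not minimal, there is a local alternative with $a_n=o(r_n)$ such that $|\mu_n(a_n)|\ge c$ along a subsequence. By (3), $|\ell_n|a_n\ge c/2$ for large $n$ in this subsequence. We may suppose that $\ell_n$ has a constant sign along it.

Take $\theta_n$ of the opposite sign, with $|\theta_n|=\sqrt{a_nr_n}$. Then $\mu_n(\theta_n)\to-\infty$ along the subsequence, and the power tends to zero there.

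### C.2 Proof of (ii)

Put $\mu(\gamma)=\Phi^{-1}(\beta(\gamma))+z_\alpha$. Under $f_0+r_n\gamma$, the statistic converges in law to $N(\mu(\gamma),1)$.

On any finite dimensional subspace of $\Gamma$, the function $\mu$ is the pointwise limit of $r_n\ell_n\cdot\theta+q_n(\theta)$. The odd and even parts converge separately. Thus

$$\mu(\gamma)=\ell(\gamma)+q(\gamma,\gamma),$$

with $\ell$ linear and $q$ symmetric bilinear on $\Gamma$.

**i) The functionals $\ell$ and $q(u,\cdot)$ have integrable densities.** We follow the category argument of the Vitali–Hahn–Saks theorem. The set $\mathcal B=\{\gamma\in\Gamma:\|\gamma\|_\infty\le1\}$ is complete for the $L_1$ distance. For fixed $u\in\Gamma$ and large $n$, the power under $f_0+r_n(u\pm\gamma)$ is continuous in $\gamma\in\mathcal B$. By Baire's theorem, $\gamma\mapsto\mu(u\pm\gamma)$ is continuous at every point of a residual subset of $\mathcal B$. Now

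$$\mu(u+\gamma)-\mu(u-\gamma)=2\ell(\gamma)+4q(u,\gamma).$$

If $F$ denotes $\ell$ or $q(u,\cdot)$, the restriction of $F$ to $\mathcal B$ therefore has a point of continuity $\gamma_*$.

Given $\varepsilon>0$, choose $\rho\in(0,1/4)$ such that $F$ oscillates by at most $\varepsilon$ on the part of $\mathcal B$ within distance $5\rho$ of $\gamma_*$. This part contains $(1-\rho)\gamma_*+\rho\mathcal B$, so $F$ is bounded for the supremum norm. If $A\subset Q$ has measure $|A|\le\rho$, it also contains

$$\gamma_1=(1-2\rho)\Big\{\gamma_*1_{Q\setminus A}+1_Q\int_A\gamma_*\Big\}\quad\text{and}\quad\gamma_1+\tfrac12(1_A-|A|1_Q).$$

Hence $|F(1_A-|A|1_Q)|\le2\varepsilon$. The additive set function $A\mapsto F(1_A-|A|1_Q)$ is thus an absolutely continuous measure. Its density represents $F$ on simple functions, and then on $\Gamma$ by boundedness. In particular $\ell(\gamma)=\int v\gamma$ for some $v\in L_1(Q)$.

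**ii) Separated directions do not interact.** Let $\gamma_1,\gamma_2\in\Gamma$ vanish outside sets $A_1,A_2$ at positive distance. Since both have integral zero, samples from the four densities

$$f_0+r_n(i\gamma_1+j\gamma_2),\qquad i,j\in\{0,1\},$$

can be obtained from one null sample. We redraw its points in $A_1$ when $i=1$, and its points in $A_2$ when $j=1$, using the same replacement points each time. For large $n$ no window meets both sets, and the four statistics satisfy

$$T_n^{11}-T_n^{10}-T_n^{01}+T_n^{00}=0.$$

Take a joint limit in law along a subsequence. Its marginals are normal, and taking expectations gives $\mu(\gamma_1+\gamma_2)=\mu(\gamma_1)+\mu(\gamma_2)$. That is, $q(\gamma_1,\gamma_2)=0$.

**iii) Identification of $q$.** Let $e_1,e_2,\dots$ be the indicators of the dyadic subcubes of $Q$ of generation $p\ge2$. For four distinct indices,

$$q(e_i-e_j,e_k-e_l)=0.$$

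To see this, shrink the first two cubes by the same factor, apply step ii), and pass to the limit by step i).

It follows that $d_i=q(e_i-e_j,e_i-e_k)$ does not depend on the choice of distinct $j,k\ne i$. By bilinearity, $q(e_i-e_j,e_i-e_j)=d_i+d_j$. For step functions $u,u'\in\Gamma$ of generation $p$, we therefore have

$$q(u,u')=\int w_p\,uu',\qquad w_p=2^{pd}\sum_id_ie_i.$$

Since $(e_i-e_j)(e_i-e_k)=e_i$, the sequence $(w_p)$ is a martingale for the dyadic filtration.

Let $\gamma_0$ be as in B.3, and let $v_0\in L_1(Q)$ represent $q(\gamma_0,\cdot)$. Then $w_p\gamma_0$ differs by a constant from the conditional expectation of $v_0$ given generation $p$. By the martingale property, $\int w_p\gamma_0$ does not depend on $p$, and so neither does this constant, say $c_0$. Hence $w_p$ is the conditional expectation of the integrable function $w=\gamma_0(v_0+c_0)$.

We have shown that $q(u,u')=\int wuu'$ for all dyadic step functions in $\Gamma$. By step i) and dominated convergence, the identity extends to $\Gamma$, one argument at a time.

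**iv) Unbiasedness.** We have $\beta\ge\alpha$ on $\Gamma$ if and only if $t\ell(\gamma)+t^2q(\gamma,\gamma)\ge0$ for all real $t$ and all $\gamma\in\Gamma$. This means that $\ell=0$ and $q\ge0$. The first condition says that $v$ is constant. The second says that $w\ge0$, as one sees by taking $\gamma=\pm1$ on two parts of $\{w<0\}$ of equal measure, and $\gamma=0$ elsewhere. ∎
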